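# Query Efficient Matrix Learning Under Entrywise Losses: A Threshold at the Fourth Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Amsel et al. showed that $\tilde O(\sqrt{\log|\mathcal F|})$ matrix-vector products (matvecs) with $A$ and $A^{\mathsf T}$ suffice to find a near-optimal Frobenius norm approximation to an unknown $n\times n$ matrix $A$ from a finite family $\mathcal F$. We ask which other entrywise losses obey this square-root law. For every even, monotone, continuous loss of polynomial growth, we determine the query complexity of $(1+\epsilon)$-approximation up to $\mathrm{poly}(\log n,1/\epsilon)$ factors.

The law holds for all losses that grow at most *quartically*. These include the Huber and Tukey losses and entrywise $\ell_p$ error for $0<p\le4$, although linear sketching of $\ell_p$ breaks down for $p>2$. For $2<p\le 4$, access to the transpose therefore gives an exponential saving. The exponent $4$ is sharp: for $p>4$ the complexity is $\tilde\Theta(n^{1-4/p}\log^{2/p}|\mathcal F|)$.

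## 1 Introduction

How much does the cost of learning a matrix depend on the way we measure error? We study this question for a matrix $A\in\mathbb R^{n\times n}$ that is available only through adaptively chosen matvec queries
$$x\to Ax\qquad\text{and}\qquad x\to A^{\mathsf T}x .$$

In the Frobenius norm, there is a general answer. For any finite family $\mathcal F$, [Amsel et al., 2025] find a $(3+\epsilon)$-optimal approximation with $\tilde O(\sqrt{\log|\mathcal F|})$ queries, and they prove that the square root is necessary. A note linked from their paper improves the factor to $1+\epsilon$. With products on only one side, $\Theta(\log|\mathcal F|)$ queries are needed.

### 1.1 Entrywise Matrix Approximation

Squared error is not always the right objective. If a few entries of $A$ are grossly corrupted, one prefers $\ell_1$ error or a bounded loss. If large errors in single entries are costly, one prefers $\ell_p$ error with $p>2$. The following definition covers both cases.

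**Definition 1.** A *loss* is an even, continuous function $g:\mathbb R\to[0,\infty)$ that vanishes only at $0$, is nondecreasing on $[0,\infty)$, and satisfies $g(\lambda z)\le\lambda^qg(z)$ for some constant $q\ge1$ and all $\lambda\ge1$. We write $L(C)=\sum_{i,j}g(C_{ij})$.

**Problem 1.** Given a loss $g$, a finite family $\mathcal F\subset\mathbb R^{n\times n}$, a factor $\gamma\ge1$ and matvec access to $A$, find $\tilde B\in\mathcal F$ with
$$L(A-\tilde B)\le\gamma\cdot\mathrm{OPT},\qquad\text{where }\mathrm{OPT}=\min_{B\in\mathcal F}L(A-B).$$

The standard approach is to sketch every row of $A$ and take a union bound over $\mathcal F$. For $\ell_p$ error, this costs $\tilde O(\log|\mathcal F|)$ queries when $p\le2$ [Indyk, 2006] and $\tilde O(n^{1-2/p}\log|\mathcal F|)$ when $p>2$ [Indyk and Woodruff, 2005]. Polynomial dependence on the dimension is unavoidable when sketching $\ell_p$ for $p>2$ [Bar-Yossef et al., 2004]. One might expect the square-root law to stop at $p=2$, or to hold only for Euclidean error. Our question is:

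> *Which entrywise losses allow approximation from a finite family with about $\sqrt{\log|\mathcal F|}$ matvecs, and what do the others cost?*

### 1.2 Our Contributions

The answer is governed by one quantity. For $u\ge1$, define
$$\kappa_g(u)=\sup\Big\{\sqrt s\,(z/t)^2\ :\ 1\le s\le u,\ \ 0<z\le t,\ \ s\cdot g(z)\le g(t)\Big\}.\tag{1}$$
The last constraint says that $s$ errors of size $z$ cost no more than one error of size $t$. We always have $1\le\kappa_g(u)\le\sqrt u$, and $\kappa_g\equiv1$ exactly when $g(z)/z^4$ is nonincreasing on $(0,\infty)$.

Throughout, $\tilde O(\cdot)$ hides factors polynomial in $\log n$, $1/\epsilon$ and $\log(1/\delta)$. Their degree may depend on $q$.

**Upper Bound.** In Section 2 we prove:

**Theorem 1 (Entrywise Approximation).** *Let $g$ be a loss, $1\le k\le n^2$ and $\epsilon,\delta\in(0,1)$. For any family with $\log|\mathcal F|\le k$, Algorithm 1 solves Problem 1 with $\gamma=1+\epsilon$ and success probability $1-\delta$ using*
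$$\tilde O\big(\sqrt k\cdot\kappa_g(n^2/k)\big)$$
*matvecs. In particular, $\tilde O(\sqrt{\log|\mathcal F|})$ matvecs suffice whenever $g(z)/z^4$ is nonincreasing.*

For $k>n^2$, one can read all of $A$ with $n<\sqrt k$ queries. The hidden factors are large, and we make no claim about running time. For squared error, the earlier bounds are better, since they do not depend on $n$.

**Lower Bound.** In Section 4 we show that Theorem 1 is nearly tight for every loss, even for large constant approximation factors.

**Theorem 2 (Entrywise Lower Bound).** *Fix a loss $g$ and a factor $\gamma\ge1$. For $\log(n^2+1)\le k\le n^2$, there is a family with $\log|\mathcal F|\le k$ for which solving Problem 1 with probability $2/3$ requires $\Omega\big(\sqrt{k/\log n}\cdot\kappa_g(n^2/k)\big)$ matvecs. The constant depends only on $g$ and $\gamma$.*

For $g(z)=|z|^p$ we have $\kappa_g(u)=\max(1,u^{1/2-2/p})$. The worst-case complexity over families with $\log|\mathcal F|\le k$ is thus:

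| Error | Standard approach | Theorems 1 and 2 |
|---|---|---|
| $\ell_p$, $0<p\le2$ | $\tilde O(k)$ | $\tilde\Theta(\sqrt k)$ |
| $\ell_p$, $2<p\le4$ | $\tilde O(n^{1-2/p}k)$ | $\tilde\Theta(\sqrt k)$ |
| $\ell_p$, $4<p<\infty$ | $\tilde O(n^{1-2/p}k)$ | $\tilde\Theta(n^{1-4/p}k^{2/p})$ |

To see where the exponent $4$ comes from, plant one large entry in a random sign matrix. The entry affects the $\ell_p$ norm once its size reaches $n^{2/p}$. A single random matvec exposes it once its size reaches about $\sqrt n$. These sizes cross at $p=4$.

In the middle row of the table, the transpose is worth far more than a quadratic saving. Theorem 1 handles every family of size $\mathrm{poly}(n)$ with $\mathrm{polylog}(n)$ queries. In contrast:

**Theorem 3 (One-Sided Lower Bound).** *Fix $p>2$ and $\gamma\ge1$. There is a family of size $n+1$ for which solving Problem 1 with $g(z)=|z|^p$ and probability $2/3$ requires $\Omega(n^{1-2/p})$ queries if only $x\to Ax$ is available.*

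**Beyond Finite Families.** A covering argument in Section 3 gives a bound for linear families, such as Toeplitz or fixed-sparsity matrices.

**Corollary 1 (Linear Families).** *Let $1\le p\le4$, let $\alpha\in(0,1)$, and let $\mathcal V$ be a $d$-dimensional space of $n\times n$ matrices. With $\tilde O(\sqrt{d\log(n/\alpha)})$ matvecs, one can find $\tilde B\in\mathcal V$ such that, with probability $1-\delta$,*
$$\|A-\tilde B\|_p\le(1+\epsilon)\min_{B\in\mathcal V}\|A-B\|_p+\alpha\|A\|_p .$$

For comparison, active $\ell_p$ regression reads $\tilde O(d^{\max(1,p/2)})$ entries of $A$, with no additive error [Musco et al., 2022].

### 1.3 Additional Related Work

**Matvec Algorithms.** Recent work gives Frobenius norm guarantees for sparsity patterns [Amsel et al., 2024; Musco and Ramesh, 2026] and for prescribed row spaces [Gallmeier and Otto, 2026]. The limits of one-sided access are studied by [Halikias et al., 2026]. Entrywise losses are well studied for explicitly given matrices, for example in low-rank approximation [Song et al., 2017]. We know of no earlier treatment of Problem 1 beyond squared error.

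**Sketching General Losses.** Zero-one laws for streaming identify quadratic growth as the boundary of efficient sketching [Braverman and Ostrovsky, 2010; Braverman et al., 2016]. We borrow two tools from this area: subsampling combined with heavy hitters [Indyk and Woodruff, 2005], and cosine estimators [Kane et al., 2010].

**Other Techniques.** The idea of using left queries to evaluate right queries that are never issued comes from [Amsel et al., 2025]. Lemma 1 implements it through leave-one-out and online-to-batch arguments [Haussler et al., 1994; Cesa-Bianchi et al., 2004]. Lemma 2 uses the known boosting construction of a surrogate that fools a family of tests [Trevisan et al., 2009; Vadhan and Zheng, 2013]. Lemma 3 computes weights for the classical Schur test, and is related to the mixed-norm estimate behind the $4/3$ inequality of [Littlewood, 1930]. Our lower bounds adapt the argument of [Arias-Castro et al., 2013].

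### 1.4 Notation

We assume $n\ge2$, and logarithms are natural unless marked. The norms $\|C\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ are entrywise. We write $\|C\|_{\mathsf F}$ and $\|C\|_{\rm op}$ for the Frobenius and spectral norms. Scalar functions and inequalities apply entrywise. We let $N_t(C)$ be the number of entries of $C$ with magnitude greater than $t$. For a vector $c$, we let $\sigma(c)=\sum_j\min(c_j^2,1)$.

Every call to a subroutine uses fresh randomness. "With high probability" means with failure probability at most $\delta(\epsilon/n)^{c}$, for a constant $c$ that we may take as large as our union bounds require.

## 2 Finite Family Approximation Under Entrywise Losses

We use four known results.

**Fact 1 (Frobenius Norm; Fact 1 and Theorem 1 of [Amsel et al., 2025]).** *Each of the following can be found with probability $1-\delta$.*

*(a) For any fixed matrix $C$, a number in $[\|C\|_{\mathsf F},2\|C\|_{\mathsf F}]$, from $O(\log(2/\delta))$ products with random sign vectors.*

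*(b) A matrix $B_0\in\mathcal F$ with $\|A-B_0\|_{\mathsf F}\le4\min_{B\in\mathcal F}\|A-B\|_{\mathsf F}$, from $\sqrt{\log|\mathcal F|}\cdot\mathrm{polylog}(\log|\mathcal F|/\delta)$ matvecs.*

**Fact 2 (CountSketch; [Charikar et al., 2002]).** *For each integer $b\ge1$, there is a random $\{0,\pm1\}$ matrix $\Pi$ with $O(b\log(n/\delta))$ columns with the following property. For any fixed $c\in\mathbb R^n$, one can compute from $c^{\mathsf T}\Pi$ a vector $\hat c$ with $\|\hat c-c\|_\infty\le\|c_{-b}\|_2/\sqrt b$, with probability $1-\delta$. Here $c_{-b}$ is $c$ with its $b$ entries of largest magnitude removed.*

If $\sigma(c)\le\zeta^2b$ for some $\zeta\le1$, then at most $b$ entries of $c$ exceed $1$ in magnitude. Hence $\|c_{-b}\|_2^2\le\sigma(c)$, and the error is at most $\zeta$. We always use Fact 2 in this form.

**Fact 3 (Chernoff).** *A sum $Z$ of independent $[0,1]$-valued variables satisfies $\frac12\mathbb EZ-\ell\le Z\le2\,\mathbb EZ+\ell$ with probability at least $1-2e^{-\ell}$.*

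**Fact 4 (Exponential Weights; Theorem 2.2 of [Cesa-Bianchi and Lugosi, 2006]).** *Over $R$ rounds with $P$ experts and any gains in $[-1,1]$, the deterministic exponential weights mixture has average gain at least that of the best expert minus $\sqrt{2\log(P)/R}$.*

### 2.1 Proof Overview

Given a current guess $B_i$, we set $C=A-B_i$ and estimate $L(C-D)$ simultaneously for all $D\in\mathcal F-B_i$. Choosing the best $D$ and repeating leads to relative error. The loss is approximately a weighted sum of counts $N_t(C-D)$, so the main task is to estimate about $e^k$ counts at once. Only the large entries of $C$ can change a count by much.

**Reading large entries from either side.** Suppose we sample a set of rows and a set of columns. If the column sample is sparse enough, a few right queries reveal all of its large entries. Left queries do the same for a sparse row sample. Yet the two samples must be dense enough for their *intersection* to be informative. We show in Section 2.3 that these demands are compatible, after cutting $C$ into $O(\log^2n)$ rectangles. Fourth powers enter because the spectral norm of the matrix $(C_{ij}^2)$ is at most $\|C\|_4^2$.

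**Obtaining the square root.** With $m$ row samples and $m$ column samples, we see $m^2$ intersections. They are strongly dependent, so a union bound over $e^{m^2}$ tests fails. Regret bounds, however, need no independence. In Section 2.2 we run an online learner through the $m^2$ intersections. Its average regret is $O(\sqrt k/m)$, so $m\approx\sqrt k$ suffices.

### 2.2 Estimating Many Averages from Slices

Let $X$ and $Y$ be known finite probability spaces, and let $\mathbb E_{x,y}$ denote the average over their product. A *left slice* of a function on $X\times Y$ is its restriction to one $x$, and a *right slice* is its restriction to one $y$. Our two kinds of queries give slightly different answers, so we allow left and right slices to come from different functions.

**Lemma 1 (Selection).** *Let $\mathcal T$ be a finite set with $|\mathcal T|\ge2$. For $f\in\mathcal T$, let $a_f,a'_f:X\times Y\to[-2,2]$ be unknown, and set $\eta=\mathbb E_{x,y}\max_f|a_f-a'_f|$. Draw $x_1,\dots,x_m\in X$ and $y_1,\dots,y_m\in Y$ independently. From the slices $a'_f(x_i,\cdot)$ and $a_f(\cdot,y_j)$, one can compute a distribution $\pi(x,y)$ on $\mathcal T$ for every $(x,y)$, such that*
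$$\mathbb E\,\mathbb E_{x,y}\sum_f\pi_f(x,y)\,a_f(x,y)\ \ge\ \max_f\mathbb E_{x,y}a_f-2\eta-\frac{3\sqrt{\log|\mathcal T|}}{m}.$$

*Proof.* Let $\nu=\sqrt{\log|\mathcal T|/2}\,/m$. Visit the $m\times m$ grid one row at a time, with weights
$$w_f^{i,j}=\exp\Big(\nu\sum_{i'<i}\sum_{j'\le m}a'_f(x_{i'},y_{j'})+\nu\sum_{j'<j}a_f(x_i,y_{j'})\Big).$$
Let $\pi^{i,j}$ be the distribution proportional to $w^{i,j}$. To define $\pi(x,y)$, recompute $\pi^{i,j}$ with $x_i$ replaced by $x$ and $y_j$ replaced by $y$, and average over all $i,j\le m$. The only new values this requires are $a'_f(x_{i'},y)$ and $a_f(x,y_{j'})$, which lie in the given slices.

Replacing $(x_i,y_j)$ by an independent pair does not change the law of the sample. The left side of the claimed inequality therefore equals $\mathbb E[V]/m^2$, where
$$V=\sum_{i,j\le m}\sum_f\pi^{i,j}_f\,a_f(x_i,y_j).$$

Let $\Phi^{i,j}=\log\sum_fw_f^{i,j}$. Within a row, Hoeffding's lemma gives
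$$\Phi^{i,j+1}-\Phi^{i,j}\le\nu\sum_f\pi_f^{i,j}a_f(x_i,y_j)+2\nu^2 .$$
At the end of a row, its values $a$ are replaced by $a'$, so
$$\Phi^{i+1,1}-\Phi^{i,m+1}\le\nu\sum_j\max_f|a_f-a'_f|(x_i,y_j).$$
Finally, $\Phi^{1,1}=\log|\mathcal T|$, and $\Phi^{m+1,1}\ge\nu\sum_{i,j}a'_f(x_i,y_j)$ for each $f$. Summing the increments and taking expectations gives
$$\frac{\mathbb E[V]}{m^2}\ge\mathbb E_{x,y}a'_f-\eta-2\nu-\frac{\log|\mathcal T|}{\nu m^2}.$$
The lemma follows from $\mathbb E_{x,y}a'_f\ge\mathbb E_{x,y}a_f-\eta$ and the choice of $\nu$. ∎

Lemma 1 competes with the best $f$ without identifying it. Boosting turns this into an estimate for every $f$.

**Lemma 2 (Simultaneous Estimation).** *Let $u,v:X\times Y\to\mathbb R^{n\times n}$ be unknown, with $\|u\|_1,\|v\|_1\le1$ everywhere. Let $\mathcal T$ be a set of at most $e^k$ known functions $f:X\times Y\to[-1,1]^{n\times n}$, where $k\ge1$. For $\zeta\in(0,1)$, from $O(\sqrt k\log(n)/\zeta^3)$ random left slices of $u$ and right slices of $v$, one can compute $\hat v$ with*
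$$\mathbb E\max_{f\in\mathcal T}\big|\mathbb E_{x,y}\langle f,v-\hat v\rangle\big|\le\zeta+2\,\mathbb E_{x,y}\|u-v\|_1 .$$

*Proof.* Add the negation of every test to $\mathcal T$. We construct functions $\hat v_r$ and $h_r$ in rounds $r=1,\dots,R$.

At each point $(x,y)$, run a separate copy of exponential weights. Its experts are the $2n^2$ matrices $E$ with one nonzero entry, equal to $\pm1$. The gain of $E$ in round $r$ is $\langle h_r(x,y),E\rangle$. Let $\hat v_r(x,y)$ be the mixture played in round $r$, which depends only on $h_1,\dots,h_{r-1}$.

To obtain $h_r$, apply Lemma 1 with fresh slices to
$$a_f=\langle f,v-\hat v_r\rangle,\qquad a'_f=\langle f,u-\hat v_r\rangle,$$
and set $h_r=\sum_f\pi_ff$. Then $\|h_r\|_\infty\le1$ everywhere, and
$$\mathbb E\max_f\mathbb E_{x,y}\langle f,v-\hat v_r\rangle\le\mathbb E\,\mathbb E_{x,y}\langle h_r,v-\hat v_r\rangle+2\,\mathbb E_{x,y}\|u-v\|_1+\frac{3\sqrt{k+1}}m.\tag{2}$$

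Each $v(x,y)$ is a convex combination of experts. By Fact 4, at every point,
$$\frac1R\sum_r\langle h_r,v-\hat v_r\rangle\le\sqrt{2\log(2n^2)/R}.$$
Now average (2) over $r$ and set $\hat v=\frac1R\sum_r\hat v_r$. By convexity of the maximum, the lemma holds with $R=O(\log(n)/\zeta^2)$ and $m=O(\sqrt k/\zeta)$. ∎

### 2.3 Balancing Rows and Columns

In this section and the next, we have matvec access to a matrix $C$ and know numbers $S,K\ge1$ such that
$$N_{1/2}(C)\le S\qquad\text{and}\qquad\sum_{i,j}\min(C_{ij}^4,1)\le K^2S.\tag{3}$$
Define
$$\psi(z)=\frac{\min(z^2,1)}K+\mathbf 1[|z|>1],\qquad\psi^+(z)=\frac{\min(z^2,1)}K+\mathbf 1[|z|>1/2].$$
The first term of $\psi$ controls the cost of CountSketch, and the second controls the variance of sampling. By (3),
$$\|\psi^+(C)\|_{\rm op}\le\|\psi^+(C)\|_{\mathsf F}\le2\sqrt S.\tag{4}$$
We first show how to estimate the row sums of $\psi(C)$.

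**Claim 1.** *For any set $J$ of columns, $\tilde O(K)$ products with $C$ yield numbers $e_1,\dots,e_n$ such that, with high probability, for all $i$,*
$$\sum_{j\in J}\psi(C_{ij})\le e_i\le180\sum_{j\in J}\psi^+(C_{ij}).$$

*Proof.* All queries are supported on $J$ and are chosen independently of $C$. It therefore suffices to analyze one row $c=(C_{ij})_{j\in J}$ and take a union bound. Write $\sigma=\sigma(c)$. A *rate* is a number $\beta\in\{1,\frac12,\dots,2^{-\lceil\log_220n\rceil}\}$.

**Estimating $\sigma$.** Let $x$ have independent entries, each standard Gaussian with probability $\beta$ and zero otherwise. Then
$$\varphi(\beta):=\mathbb E\cos(c^{\mathsf T}x)=\prod_j\big(1-\beta(1-e^{-c_j^2/2})\big).$$
Since $\frac13\min(z^2,1)\le1-e^{-z^2/2}\le\min(z^2,1)$, we have
$$1-\beta\sigma\le\varphi(\beta)\le e^{-\beta\sigma/3}.$$
Using $\tilde O(1)$ queries, estimate $\varphi(\beta)$ to within $0.1$ for every rate. Let $\beta_0$ be the largest rate whose estimate is at least $0.6$. Every rate with $\beta\sigma\le0.3$ passes this test, including the smallest rate. Every rate that passes has $\beta\sigma\le3$. Thus $\sigma\le3/\beta_0\le\max(3,20\sigma)$.

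Fact 1(a) also gives a number in $[\|c\|_2^2,4\|c\|_2^2]$. Let $\hat\sigma$ be the minimum of that number and $3/\beta_0$. If $\sigma<1$, then $\sigma=\|c\|_2^2$. So in all cases $\sigma\le\hat\sigma\le20\sigma$.

**Counting large entries.** Choose $\ell=\tilde O(1)$, $\ell\ge1$, so that Fact 3 holds with high probability. For every rate, sample the coordinates independently at that rate, and apply CountSketch to the sample with $b=\lceil48K\ell\rceil$.

Let $\beta_1$ be the largest rate with $\beta_1\hat\sigma\le K\ell$. By Fact 3, the sample at this rate has $\sigma$-value at most $3K\ell$. Its entries are therefore recovered to within $1/4$. Let $Z$ be the number of recovered entries of magnitude greater than $3/4$, and output
$$e=5\hat\sigma/K+2Z/\beta_1 .$$
If $\beta_1=1$, then $N_1(c)\le Z\le N_{1/2}(c)$. Otherwise $\ell/\beta_1\le2\hat\sigma/K$, and Fact 3 gives
$$N_1(c)-4\hat\sigma/K\le2Z/\beta_1\le4N_{1/2}(c)+4\hat\sigma/K .$$
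In both cases, $\sigma/K+N_1(c)\le e\le180\sigma/K+4N_{1/2}(c)$. ∎

**Lemma 3 (Balancing).** *Assume (3). With $\tilde O(K)$ matvecs and with high probability, one can partition the rows and the columns into $O(\log n)$ sets each, with the following property. For each resulting rectangle $I\times J$, we know numbers $\lambda_r,\lambda_c>0$ such that*
$$\max_{i\in I}\sum_{j\in J}\psi(C_{ij})\le\lambda_r,\qquad\max_{j\in J}\sum_{i\in I}\psi(C_{ij})\le\lambda_c,\qquad\lambda_r\lambda_c=c_0S,$$
*where $c_0\ge1$ is an absolute constant.*

*Proof.* Let
$$G=\begin{pmatrix}0&\psi(C)\\\psi(C)^{\mathsf T}&0\end{pmatrix},$$
and define $G^+$ in the same way from $\psi^+$.

**Approximate multiplication by $G$.** Given a nonzero vector $w\ge0$ in $\mathbb R^{2n}$, raise every entry to at least $\|w\|_2/\sqrt{2n}$, and then round up to a power of two. The result $w'$ satisfies $w'\ge w$ and $\|w'\|_2\le3\|w\|_2$, and it has $O(\log n)$ distinct entries. Apply Claim 1, for $C$ and for $C^{\mathsf T}$, to each level set of $w'$. The weighted sum of the results is a vector $\Gamma(w)$ with $Gw\le\Gamma(w)\le180\,G^+w'$. By (4),
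$$\|\Gamma(w)\|_2\le\tfrac12\Lambda\|w\|_2,\qquad\text{where }\Lambda=2160\sqrt S.$$
We set $\Gamma(0)=0$.

**Finding weights.** Let $w^0$ be the all-ones vector and let $w^{s+1}=\Gamma(w^s)/\Lambda$. The norm at least halves in each step. After $T=\lceil\log_2\sqrt{2n}\rceil$ steps, $\|w^T\|_2\le1$, and so $w^T\le w^0$. The vector $w=\sum_{s<T}w^s$ has entries in $[1,2\sqrt{2n}]$ and satisfies
$$Gw\le\Lambda\sum_{s=1}^Tw^s\le\Lambda w.\tag{5}$$

**Partitioning.** Group the rows, and separately the columns, by the dyadic interval containing their weight. Suppose that the weights on $I$ lie in $[2^a,2^{a+1})$ and those on $J$ lie in $[2^b,2^{b+1})$. By (5), we may take $\lambda_r=2\Lambda\,2^{a-b}$ and $\lambda_c=2\Lambda\,2^{b-a}$. Their product is $4\Lambda^2=4320^2S$. We used Claim 1 a total of $O(\log^2n)$ times. ∎

### 2.4 Counting Large Entries

We now combine Lemmas 2 and 3.

**Lemma 4 (Simultaneous Counting).** *Assume (3). Let $\mathcal D$ be a known set of at most $e^k$ matrices, where $k\ge1$, and let $t\ge2$ and $\eta\in(0,1)$. With $\tilde O(K\sqrt{\min(k,S)})\cdot\mathrm{poly}(t/\eta)$ matvecs, one can compute numbers $\hat N(D)$ such that, with high probability, for all $D\in\mathcal D$,*
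$$N_{t+2}(C-D)-\eta S\le\hat N(D)\le N_{t-2}(C-D)+\eta S .$$

*Proof.* Write $\bar c=\operatorname{sign}(c)\max(|c|-1,0)$. For $d\in\mathbb R$, let $\theta_d$ be the piecewise linear function that equals $\mathbf 1[|z-d|\le t]$ at each integer $z$. The integers $\lfloor\bar c\rfloor$ and $\lceil\bar c\rceil$ are within $2$ of $c$, so
$$N_{t+2}(C-D)\le\sum_{i,j}\big(1-\theta_{D_{ij}}(\bar C_{ij})\big)\le N_{t-2}(C-D).$$
The values $\theta_{D_{ij}}(0)$ are known. It therefore suffices, for each rectangle $I\times J$ from Lemma 3, to estimate
$$\Delta(D)=\sum_{(i,j)\in I\times J}\big(\theta_{D_{ij}}(\bar C_{ij})-\theta_{D_{ij}}(0)\big).$$
We will achieve error $O(tS\sqrt\zeta)$ for all $D$, for a parameter $\zeta\le1/2$. There are $O(\log^2n)$ rectangles, so the lemma follows on taking $\zeta$ to be a small constant times $(\eta/(t\log^2n))^2$.

**Case 1: $\min(\lambda_r,\lambda_c)\le\sqrt k$.** By symmetry, assume $\lambda_r\le\lambda_c$. Then $\lambda_r\le\min(\sqrt k,\sqrt{c_0S})$. Each row of the rectangle has $\sigma$-value at most $K\lambda_r$. CountSketch with $b=\lceil K\lambda_r/\zeta^2\rceil$ thus recovers every entry to within $\zeta$, at the claimed cost.

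Substitute these estimates into $\Delta(D)$. The map $c\mapsto\theta_d(\bar c)$ is $1$-Lipschitz and is constant on $[-1,1]$. Only entries with $|C_{ij}|>1/2$ contribute any error, so the total error is at most $\zeta S$.

**Case 2: $\lambda_r,\lambda_c>\sqrt k$.** Now $k\le c_0S$, so we may spend $\tilde O(K\sqrt k)\cdot\mathrm{poly}(1/\zeta)$ queries. We set up an application of Lemma 2.

*Linearizing.* Let $\xi(z)$ be an independent random sign at each integer $z$ within distance $t$ of some entry of some $D\in\mathcal D$. Set $\xi(z)=0$ at all other integers, and extend $\xi$ by linear interpolation. Define
$$\chi(c)=\xi(\bar c)-\xi(0),\qquad\omega(d)=\sum_{z\in\mathbb Z,\ |z-d|\le t}\xi(z).$$
The function $\chi$ is $2$-Lipschitz, bounded by $2$, and zero on $[-1,1]$. Also $|\omega|\le3t$. For every real $z$, we have $\mathbb E_\xi[\omega(D_{ij})\xi(z)]=\theta_{D_{ij}}(z)$. Hence
$$\Delta(D)=\mathbb E_\xi\sum_{(i,j)\in I\times J}\omega(D_{ij})\,\chi(C_{ij}).$$

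*Sampling.* A point $x\in X$ consists of three independent objects: the function $\xi$, a CountSketch matrix, and a set $I_x\subseteq I$ that contains each row independently with probability $1/\lambda_c$. A point $y\in Y$ consists of a CountSketch matrix and an independent set $J_y\subseteq J$ sampled at rate $1/\lambda_r$.

Let $v^\circ(x,y)$ equal $\chi(C)$ on $I_x\times J_y$ and zero elsewhere. Our tests are $f_D(x,y)=\omega(D)/(3t)$. Then
$$\Delta(D)=3t\,c_0S\cdot\mathbb E_{x,y}\langle f_D,v^\circ\rangle.\tag{6}$$

*Clipping.* Let $Z$ count the entries in $I_x\times J_y$ with $|C_{ij}|>1$. Then $\mathbb EZ\le S/(\lambda_r\lambda_c)\le1$. Each row of the rectangle has at most $\lambda_r$ such entries, and each column has at most $\lambda_c$. Condition on one of them being sampled. In expectation, at most one more is sampled from its row, one from its column, and one from elsewhere. Hence $\mathbb EZ^2\le4\,\mathbb EZ\le4$.

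Let $\rho=\zeta^{-1/2}$ and $\operatorname{clip}(W)=W/\max(\rho,\|W\|_1)$. This map takes values in the unit $\ell_1$ ball and is $(2/\rho)$-Lipschitz in $\ell_1$. Since $\|v^\circ\|_1\le2Z$,
$$\mathbb E_{x,y}\|v^\circ-\rho\operatorname{clip}(v^\circ)\|_1\le\mathbb E\max(2Z-\rho,0)\le\mathbb EZ^2/\rho\le4/\rho.\tag{7}$$

*Querying slices.* For every $i\in I$, the restriction of row $i$ to $J_y$ has expected $\sigma$-value at most $K$. Use CountSketch with $b=O((K+\log(n/\zeta))/\zeta^2)$. By Facts 2 and 3, with probability $1-\zeta$ over $y$, right queries recover all of $C$ on $I\times J_y$ to within $\zeta$.

Define $v(x,y)$ in the same way as $\operatorname{clip}(v^\circ(x,y))$, with these estimates in place of $C$. The queries for one $y$ determine $v(x,y)$ for every $x$, so they give a right slice of $v$. Symmetrically, left queries estimate $C$ on $I_x\times J$. These estimates define $u(x,y)$, and the queries for one $x$ give a left slice of $u$.

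When recovery succeeds, $\chi(C_{ij})$ is computed exactly if $|C_{ij}|\le1/2$, and to within $2\zeta$ otherwise. In expectation, $I_x\times J_y$ contains at most one entry of the second kind. Thus
$$\mathbb E_{x,y}\|v-\operatorname{clip}(v^\circ)\|_1\le2\zeta+4\zeta/\rho\le6\zeta.\tag{8}$$
The same bound holds for $u$, so $\mathbb E_{x,y}\|u-v\|_1\le12\zeta$.

*Accuracy.* Lemma 2 returns $\hat v$ with $\mathbb E\max_D|\mathbb E_{x,y}\langle f_D,v-\hat v\rangle|\le25\zeta$. Set $\hat\Delta(D)=3t\,c_0S\rho\cdot\mathbb E_{x,y}\langle f_D,\hat v\rangle$. By (6), (7) and (8),
$$\mathbb E\max_D|\hat\Delta(D)-\Delta(D)|\le3t\,c_0S\,(4/\rho+31\rho\zeta)=105\,c_0tS\sqrt\zeta .$$
By Markov's inequality, with probability $3/4$ all errors are at most four times this bound. Repeat $\tilde O(1)$ times and take the median for each $D$. With high probability a majority of the runs are accurate for every $D$, and then so are all the medians.

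*Query complexity.* We use $\tilde O(\sqrt k)\cdot\mathrm{poly}(1/\zeta)$ slices, and each costs $\tilde O(K)\cdot\mathrm{poly}(1/\zeta)$ matvecs. ∎

### 2.5 From Counts to Relative Error

**Lemma 5 (Simultaneous Loss Estimation).** *Suppose we have matvec access to $C$ and know $M>0$ with $L(C)\le M$. Let $|\mathcal D|\le e^k$, where $1\le k\le n^2$, and let $\kappa=\kappa_g(n^2/k)$. With $\tilde O(\kappa\sqrt k)$ matvecs and with high probability, one can estimate $\min(L(C-D),M)$ to within $\epsilon M$ for all $D\in\mathcal D$.*

*Proof.* It suffices to obtain error $O(\epsilon M)$ for $\epsilon\le1/2$.

**Discretizing the loss.** Let $\tau_a=(1+\epsilon)^a\epsilon M/n^2$. Call an integer $a\ge0$ a *level* if $\tau_a\le M$ and $\tau_a<\sup g$. There are $O(\log(n/\epsilon)/\epsilon)$ levels. For each level, let $t_a>0$ be the largest solution of $g(t_a)=\tau_a$. Define
$$\tilde g(z)=\sum_a\epsilon\tau_a\mathbf 1[|z|>t_a].$$
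We have $\epsilon\tau_a=\tau_{a+1}-\tau_a$, and $|z|>t_a$ exactly when $g(z)>\tau_a$. The sum therefore telescopes, giving
$$\min(g,M)-\tau_0\le\tilde g\le(1+\epsilon)g.\tag{9}$$

**Checking (3).** Fix a level $a$. Set
$$h=\epsilon t_a/2,\qquad S=M/g(h/2),\qquad S'=\max(S,k).$$
Then $1\le S\le(4/\epsilon)^qM/\tau_a$ and $N_{1/2}(C/h)\le S$.

Let $z_1\ge z_2\ge\cdots$ be the magnitudes of the nonzero entries of $C$, so that $i\cdot g(z_i)\le M$. For $i>S'$, the number $s=i/S'$ lies in $(1,n^2/k]$ and satisfies $s\cdot g(z_i)\le g(h/2)$. In particular $z_i<h/2$, so (1) gives $\sqrt s\,(2z_i/h)^2\le\kappa$. Hence $(z_i/h)^4\le\kappa^2S'/i$, and
$$\sum_i\min\big((z_i/h)^4,1\big)\le S'+\kappa^2S'\sum_{i\le n^2}\frac1i\le\kappa^2S'(2+2\log n).$$
Thus $C/h$ satisfies (3) with $K^2=\kappa^2(S'/S)(2+2\log n)$. Since $S'\min(k,S)=kS$,
$$K\sqrt{\min(k,S)}=\kappa\sqrt{k(2+2\log n)}.\tag{10}$$

**Accuracy.** Apply Lemma 4 to $C/h$ and $\mathcal D/h$ with $t=2/\epsilon$. The resulting estimate $\hat N_a(D)$ lies between $N_{(1+\epsilon)t_a}(C-D)$ and $N_{(1-\epsilon)t_a}(C-D)$, up to an additive $\eta S$. Let $\hat L(D)=\sum_a\epsilon\tau_a\hat N_a(D)$.

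Since $\tau_aS\le(4/\epsilon)^qM$ at every level, some $\eta=1/\mathrm{poly}(\log n,1/\epsilon)$ makes the additive errors total at most $\epsilon M$. By (9) and the growth condition on $g$,
$$\min\Big(\frac{L(C-D)}{(1+\epsilon)^q},M\Big)-2\epsilon M\le\hat L(D)\le\frac{1+\epsilon}{(1-\epsilon)^q}L(C-D)+\epsilon M .$$
So $\min(\hat L(D),M)$ has error $O(\epsilon M)$. The query bound follows from (10). ∎

To finish, we start from a Frobenius norm approximation and apply Lemma 5 repeatedly.

> **Algorithm 1: Entrywise Approximation by Iterative Refinement**
>
> **Input:** A loss $g$, a family $\mathcal F$, and $\epsilon,\delta\in(0,1)$.
>
> **Output:** $\tilde B\in\mathcal F$ with $L(A-\tilde B)\le(1+\epsilon)\mathrm{OPT}$, with probability $1-\delta$.
>
> 1. Use Fact 1 to find $B_0$ and a number $\phi\in[\|A-B_0\|_{\mathsf F},2\|A-B_0\|_{\mathsf F}]$. If $\phi=0$, return $B_0$.
> 2. Set $M_0=n^2g(\phi)$ and $T=1+\lceil\log_4(n^2(8n)^q)\rceil$.
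> 3. For $i=0,\dots,T-1$:
>    - Apply Lemma 5 with $C=A-B_i$, $\mathcal D=\mathcal F-B_i$ and $M=2M_i$. Obtain estimates $e(B)$ of $\min(L(A-B),2M_i)$, each with error at most $\epsilon M_i/8$.
>    - Let $B_{i+1}$ minimize $e(B)$ over $\mathcal F$, and set $M_{i+1}=e(B_{i+1})+\epsilon M_i/8$.
> 4. Return $B_T$.

*Proof of Theorem 1.* All subroutine calls succeed with probability at least $1-\delta$, and we assume that they do. If $\phi=0$, then $B_0=A$. Otherwise, let $B^*$ attain $\mathrm{OPT}$.

**Initial Bound.** Every entry of $A-B_0$ has magnitude at most $\phi$, so $L(A-B_0)\le M_0$. Also $\phi\le8\|A-B^*\|_{\mathsf F}\le8n\|A-B^*\|_\infty$. Therefore
$$0<M_0\le n^2(8n)^q\,g(\|A-B^*\|_\infty)\le n^2(8n)^q\,\mathrm{OPT}.$$

**Accuracy.** Suppose that $L(A-B_i)\le M_i$. Then $\mathrm{OPT}\le M_i$, and
$$\min\big(L(A-B_{i+1}),2M_i\big)\le M_{i+1}\le e(B^*)+\tfrac\epsilon8M_i\le\mathrm{OPT}+\tfrac\epsilon4M_i<2M_i .$$
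So $L(A-B_{i+1})\le M_{i+1}$, and the hypothesis is maintained. Unrolling the recurrence,
$$L(A-B_T)\le M_T\le\frac{\mathrm{OPT}}{1-\epsilon/4}+(\epsilon/4)^TM_0\le(1+\epsilon)\,\mathrm{OPT}.$$

**Query Complexity.** Step 1 uses $\tilde O(\sqrt k)$ queries. Each of the $O(\log n)$ iterations uses $\tilde O(\sqrt k\,\kappa_g(n^2/k))$. ∎

## 3 Bounds for Linear Families Via Covering

We follow the covering argument of [Amsel et al., 2025].

*Proof of Corollary 1.* We have $\|A\|_p/n\le\|A\|_{\mathsf F}\le n\|A\|_p$. Fact 1(a) therefore provides $R$ with $\|A\|_p\le R\le2n^2\|A\|_p$. If $R=0$, return $0$.

Since $0\in\mathcal V$, an optimal approximation lies in the $\ell_p$ ball of radius $2R$ in $\mathcal V$. By the usual volume bound, this ball has a cover $\mathcal F$ of radius $\alpha R/(4n^2)\le\alpha\|A\|_p/2$ and size at most $(1+16n^2/\alpha)^d$. Apply Theorem 1 to $\mathcal F$ with $g(z)=|z|^p$, or read all of $A$ if $\log|\mathcal F|>n^2$. The output has $\ell_p$ error at most
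$$(1+\epsilon)\Big(\min_{B\in\mathcal V}\|A-B\|_p+\alpha\|A\|_p/2\Big).\qquad∎$$

## 4 Lower Bounds

Both lower bounds hide spikes of size $t$ in Gaussian noise of size $z$. Fix $g$ and $\gamma$. Let $\mu_q=\mathbb E\max(1,|\xi|^q)$ for a standard Gaussian $\xi$, and let $c_1=10\cdot2^q(1+\gamma)\mu_q$.

Choose $r$ disjoint groups of $s$ matrix positions each, and let $\Omega$ be their union. Let $\mathcal F$ consist of the matrices supported on $\Omega$ in which each group is either zero or has a single nonzero entry, equal to $t$. Thus $|\mathcal F|=(s+1)^r$.

**Lemma 6.** *Suppose that $z>0$ and $c_1s\cdot g(z)\le g(t)$. Consider an algorithm that makes $R$ adaptive linear measurements of $A$ and solves Problem 1 for $\mathcal F$ with probability $2/3$, for every $A$ supported on $\Omega$. Then $R>rs\,(z/t)^2/50$.*

*Proof.* Suppose not. Draw $B\in\mathcal F$ with independent groups. Each group is empty with probability $1/2$, and otherwise has a spike in a uniformly random position. Let $A=B+zG$, where $G$ has independent standard Gaussian entries on $\Omega$ and is zero elsewhere.

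Fix the algorithm's randomness so that it succeeds with probability at least $2/3$ on this distribution. Let $F$ be the fraction of groups that are empty in exactly one of $B$ and the output $\tilde B$.

**Upper bound on $\mathbb EF$.** Each such group contains a position where $|B_{ij}-\tilde B_{ij}|=t$. At that position,
$$g(t)\le2^q\big(g(A_{ij}-B_{ij})+g(A_{ij}-\tilde B_{ij})\big).$$
When the algorithm succeeds, we therefore have $Fr\,g(t)\le2^q(1+\gamma)L(A-B)$. Also $\mathbb E\,L(A-B)\le rs\,\mu_q\,g(z)$. It follows that $\mathbb EF\le\frac13+\frac1{10}<0.45$.

**Lower bound on $\mathbb EF$.** Since $z<t$, we have $R<|\Omega|$. By orthogonalizing, we may assume that the measurement vectors $a_1,\dots,a_R\in\mathbb R^\Omega$ are orthonormal. Given $B$ and the earlier answers, the $i$th answer is then Gaussian with mean $\langle a_i,B\rangle$ and variance $z^2$.

Let $W_l=\sum_i\sum_{e\in\text{group }l}a_i(e)^2$, so that $\sum_lW_l=R$. Let $P_l^0$ and $P_l^1$ be the laws of the transcript given that group $l$ is empty or occupied, respectively.

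Fix the other groups and the position $e$ of the spike in group $l$. By the chain rule, the KL divergence from the empty case to the occupied case is $\frac{t^2}{2z^2}\mathbb E\sum_ia_i(e)^2$, where the expectation is taken in the empty case. By joint convexity,
$$\mathrm{KL}(P_l^0\,\|\,P_l^1)\le\frac{t^2}{2z^2s}\,\mathbb E[W_l\mid\text{group }l\text{ is empty}]\le\frac{t^2}{z^2s}\,\mathbb EW_l .$$
The average of these divergences over $l$ is at most $t^2R/(z^2rs)\le1/50$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/10$.

Any rule for deciding whether group $l$ is empty errs with probability at least $(1-\mathrm{TV}(P_l^0,P_l^1))/2$. Hence $\mathbb EF\ge0.45$, a contradiction. ∎

*Proof of Theorem 2.* Let $r=\lfloor k/\log(n^2+1)\rfloor$ and $\kappa=\kappa_g(n^2/k)$. For any integer $1\le s\le n^2/k$, we have $\log|\mathcal F|\le k$, and we can place $\Omega$ inside a square block of side $\lceil\sqrt{rs}\rceil\le n$. A matvec on either side then amounts to at most $2\sqrt{rs}$ linear measurements. Whenever $c_1s\,g(z)\le g(t)$, Lemma 6 shows that the number of matvecs is at least
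$$\sqrt{rs}\,(z/t)^2/100.\tag{11}$$

Choose a feasible triple $(s_0,z_0,t_0)$ in (1) with $\sqrt{s_0}\,(z_0/t_0)^2\ge\kappa/2$.

If $s_0\ge c_1$, take $s=\lfloor s_0/c_1\rfloor$ and $(z,t)=(z_0,t_0)$. Then (11) is at least $\kappa\sqrt r/(200\sqrt{2c_1})$.

If $s_0<c_1$, then $\kappa\le2\sqrt{c_1}$. Take $s=t=1$ and a fixed $z>0$ with $c_1g(z)\le g(1)$, which exists by continuity. Then (11) is again $\Omega(\kappa\sqrt r)$.

In both cases $r=\Omega(k/\log n)$, which proves the theorem. ∎

*Proof of Theorem 3.* Let $\Omega$ be the first row, and take $r=1$, $s=n$, $t=1$ and $z=(c_1n)^{-1/p}$. A product $Ax$ is a single linear measurement. Lemma 6 gives the bound $\Omega(n^{1-2/p})$. ∎

## 5 Open Problems

Our upper and lower bounds differ by powers of $\log n$ and $1/\epsilon$. For squared error, no dependence on $n$ is needed. It would be interesting to know which losses share this property, and whether $\ell_4$ does. Our algorithm also relies on adaptivity to balance rows and columns. How many rounds are necessary for $2<p\le4$?

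Finally, the algorithm keeps a weight for every member of $\mathcal F$. For a linear family and $1\le p\le4$, the underlying regression problem is convex. Can the query bound of Corollary 1 be achieved in polynomial time?
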